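# Moment convergence rates of every order for randomized batch-sampling Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Yang bounded the mean squared error of the randomized batch-sampling Kaczmarz method under an arbitrary static sampling. We sharpen their analysis and extend it to all higher moments. Let $\mu$ be the smallest positive eigenvalue of the expected projector $M$, and let $\nu\ge2$ be the least number such that $\nu M$ dominates every batch projector. For every real $r\ge1$, the $r$th moment of the relative squared error after $k$ steps is at most
$$2^r\Big(1-\frac{2r\mu}{1+(2r-1)\mu\nu}\Big)^k.$$
This bound is dimension-free and scale-invariant, and for $\mu\nu<1$ its rate is optimal up to a factor $4/3$. A companion bound uses the marginal data of Xie and Yang. For every matrix and every static sampling, we also determine up to an absolute constant the number of iterations needed for accuracy $\varepsilon$ with failure probability $\delta\le\min\{\varepsilon,1/4\}$. Finally, we obtain their sharpest rate without its covariance condition for uniformly sampled pavings of full-row-rank matrices.

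## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the system
$$Ax=b \tag{1.1}$$
is consistent. The Kaczmarz method solves it by enforcing one equation at a time. Strohmer and Vershynin [12] proved that a random choice of equations gives linear convergence in mean square. The block version draws a batch $\tau^{(k)}$ of row indices and sets
$$x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^\dagger\big(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\big). \tag{1.2}$$

Needell and Tropp [9] analyzed (1.2) for row pavings, that is, partitions of the rows into blocks. The sketch-and-project theory [6, 7] gives the mean-square factor $1-\mu$, where $\mu$ is the smallest positive eigenvalue of $M=\mathbb E(A_\tau^\dagger A_\tau)$.

Xie and Yang [13] describe a general static sampling by the joint law of the indices in a batch. They call the result the randomized batch-sampling Kaczmarz (RBSK) method. Their main theorem gives a factor $1-\min_\tau\xi_\tau$, which exploits the orthogonality of the error to the previous batch. Under a covariance condition on the iterates, they improve it to $1-\mathbb E\xi_\tau$. Their paper [14] treats coordinate descent in the same way.

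Several works go beyond a one-step estimate of the mean squared error. Exact formulas involve a matrix of order $n^2$ [1, 3], and Entezari and Banerjee [4] bound the asymptotic factor by Perron–Frobenius theory. For integer $r$, the exact factor of the moment of order $2r$ is the spectral radius of a matrix of order $n^{2r}$, a general fact about random products [11].

Two results are closest to ours. Lu and Xiao [8], building on Nesterov [10], proved a rate for block coordinate descent. By duality, it gives the mean-square factor $1-2\mu/(1+L\mu)$ for $L$ uniformly sampled blocks of a full-row-rank matrix. Anderson et al. [2, Theorem 2.1] bound the moment of order $2r$, for integer $r$, with the factor $\|\mathbb E(I-A_\tau^\dagger A_\tau)^{\otimes r}\|_2$. Their explicit estimate of this norm is $1-\mu$ for every $r$.

### 1.1 Motivation and contributions

Markov's inequality and the factor $1-\mu$ give relative squared error $\varepsilon$, with probability $1-\delta$, after $\mu^{-1}\log(1/(\varepsilon\delta))$ steps. This count can be too large by an arbitrary factor. The explicit trajectory bounds of [2, Theorem 1.3] also multiply $\log(1/\delta)$ by $\mu^{-1}$ or $\mu^{-2}$. Accurate rates for the higher moments remove this loss. Our contributions are as follows.

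1. **An explicit rate for every moment.** Theorem 5.1 proves the bound in the abstract. When $r\mu\nu$ is small, its rate is nearly exact. It is then nearly twice what a one-step Euclidean estimate, such as that of [2], can give. For $r=1$ and uniform pavings the factor is that of [8]; the main point is that the gain persists for all $r$.

2. **A rate from the marginals.** Theorem 5.2 gives a similar bound in terms of the diagonal matrix $D$ of [13]. It remains useful when there are exponentially many batches.

3. **Matching bounds for every instance.** Theorem 5.3 contains the main estimate of [13] as the case $r=1$ and supplies a converse. It determines the high-probability iteration count of each individual system and sampling up to an absolute constant, for $\delta\le\min\{\varepsilon,1/4\}$.

4. **Removal of the covariance condition.** Theorem 5.4 proves the factor $1-\mathbb E\xi_\tau$, with prefactor $2$, for uniform pavings of full-row-rank matrices. Example 6.3 shows that this factor can fail for other samplings.

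### 1.2 Organization

Section 2 fixes notation, and Section 3 recalls the method and the bounds of [13]. Sections 4 and 5 contain the lemmas and theorems. Section 6 tests their sharpness on examples, and Section 7 concludes. Two scalar lemmas are proved in Appendix A.

## 2 Preliminaries and Notations

### 2.1 An elementary inequality

For $r\ge1$, put $F(t)=1-(1-t)^r$ for $0\le t\le1$, and $F(t)=t$ for $t\ge1$. Then
$$\frac{rt}{1+(r-1)t}\le F(t)\le rt. \tag{2.1}$$
This is clear for $t\ge1$. For $t\le1$, the right side is Bernoulli's inequality, and the left side follows from $(1-t)^{r-1}(1+(r-1)t)\le1$.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $\otimes$ for the Kronecker product. We assume that $A$ has no zero row. Put $\mathcal H=\operatorname{range}(A^\top)$, $d=\dim\mathcal H$ and $x_\star=A^\dagger b$. Operators on errors are restricted to $\mathcal H$, which we identify with $\mathbb R^d$.

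## 3 The RBSK Method

**Definition 3.1** ([13]). A *batch-sampling* is a random vector $\tau\in\{1,\dots,m\}^q$ with law $\mathbf P$, whose marginals $p_{ij}=\Pr(\tau_i=j)$ satisfy $\sum_ip_{ij}>0$ for every $j$. The *RBSK method* is (1.2) with independent batches $\tau^{(k)}\sim\mathbf P$.

Statements about all $\tau$ refer to batches of positive probability. Throughout, $x^{(0)}\in\mathcal H$. Put $\Pi_\tau=A_\tau^\dagger A_\tau$, $Q_\tau=I-\Pi_\tau$ and $\mathcal W_\tau=\operatorname{range}(Q_\tau)$. The error $e^{(k)}=x^{(k)}-x_\star$ satisfies
$$e^{(k+1)}=Q_{\tau^{(k)}}e^{(k)},$$
so its norm never increases.

The matrix $M=\mathbb E\Pi_\tau$ is positive definite on $\mathcal H$. Let $\mu$ and $\Lambda$ be its smallest and largest eigenvalues. We assume $\mu<1$, since otherwise one step solves (1.1). Define
$$\nu=\max\Big\{2,\ \max_\tau\|\Pi_\tau M^{-1}\Pi_\tau\|\Big\}.$$
Since $\|\Pi_\tau M^{-1}\Pi_\tau\|=\|M^{-1/2}\Pi_\tau M^{-1/2}\|$, we have
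$$\Pi_\tau\preceq\nu M,\qquad \Pi_\tau M^{-1}\Pi_\tau\preceq\nu\Pi_\tau. \tag{3.1}$$
For a paving with at least two blocks and smallest block probability $p$, we have $M\succeq p\Pi_\tau$. Hence $\nu\le1/p$, however ill-conditioned $A$ is. For fixed $\mathbf P$, neither $\mu$ nor $\nu$ changes when rows are rescaled.

We next recall the quantities of [13]. Fix an invertible diagonal matrix $S$, and put $S_\tau=\operatorname{diag}(S_{\tau_1\tau_1},\dots,S_{\tau_q\tau_q})$. For $p_{ij}>0$, let $\beta_{ij}=\max_{\tau:\tau_i=j}\|S_\tau A_\tau\|^2$. Define diagonal matrices by
$$(\Delta_\tau)_{jj}=S_{jj}^2\sum_{i:\tau_i=j}\beta_{ij}^{-1},\qquad D^2=\mathbb E\Delta_\tau.$$
Then
$$A^\top\Delta_\tau A\preceq\frac{(S_\tau A_\tau)^\top S_\tau A_\tau}{\|S_\tau A_\tau\|^2}\preceq\Pi_\tau,\qquad\text{so}\qquad A^\top D^2A\preceq M. \tag{3.2}$$
Let $\eta$ and $\xi_\tau$ be the minima of $\|DAv\|^2$ over unit vectors in $\mathcal H$ and in $\mathcal W_\tau$, respectively. Put $\xi=\min_\tau\xi_\tau$. Theorem 5.1 of [13] states that, for every $S$,
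$$\mathbb E\|e^{(k+1)}\|^2\le(1-\xi)^k(1-\eta)\|e^{(0)}\|^2. \tag{3.3}$$

**Definition 3.2.** For $\varepsilon,\delta\in(0,1)$, let $K(\varepsilon,\delta)$ be the least $k$ such that
$$\Pr\big(\|e^{(k)}\|^2>\varepsilon\|e^{(0)}\|^2\big)\le\delta\quad\text{for every }x^{(0)}\in\mathcal H.$$

## 4 Main Lemmas

Potentials that combine two quadratic forms appear in [8, 10], and the $M^{-1}$-norm is used for accelerated methods in [5]. The potential below can increase on individual steps, and high powers amplify such increases. We control them with a weight that depends on $r$.

**Lemma 4.1.** *Let $r\ge1$ and $V(e)=(2r-1)\|e\|^2+e^\top(\nu M)^{-1}e$. For every nonzero $e\in\mathcal H$,*
$$\mathbb E\big[V(Q_\tau e)^r\big]\le V(e)^r\Big(1-\frac{2r\|e\|^2}{\nu V(e)}\Big), \tag{4.1}$$
$$\mathbb E\|Q_\tau e\|^{2r}\le\|e\|^{2r}\Big(1-\frac{r\|e\|^2}{\nu V(e)}\Big). \tag{4.2}$$

*Proof.* By homogeneity, assume $V(e)=1$. Put $N=\nu M$, $c=2r-2$, and
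$$a=\|e\|^2,\qquad g=e^\top Ne,\qquad h=e^\top N^{-1}e=1-(c+1)a.$$
The Cauchy–Schwarz inequality gives $gh\ge a^2$. By (3.1),
$$V(Q_\tau e)=1-(c+1)\|\Pi_\tau e\|^2-2e^\top N^{-1}\Pi_\tau e+e^\top\Pi_\tau N^{-1}\Pi_\tau e\le1-Z,$$
where $Z=c\|\Pi_\tau e\|^2+2e^\top N^{-1}\Pi_\tau e$. In particular, $Z\le1$. If $r=1$, then $\mathbb EZ=2a/\nu$, which proves (4.1).

Let $r>1$. Put $y=N^{1/2}e$, $z=N^{-1/2}e$, and
$$R_\tau=N^{-1/2}\Pi_\tau N^{-1/2},\qquad J=c\,yy^\top+yz^\top+zy^\top.$$
Then $Z=\operatorname{tr}(R_\tau J)$, $0\preceq R_\tau\preceq I$ and $\mathbb ER_\tau=I/\nu$. The nonzero eigenvalues of $J$ are those of
$$\begin{pmatrix}c&1\\1&0\end{pmatrix}\begin{pmatrix}g&a\\a&h\end{pmatrix}.$$
Thus $J=\lambda u_1u_1^\top-\theta u_2u_2^\top$ with deterministic unit vectors $u_1,u_2$, where $\lambda>0$, $\theta\ge0$, and
$$\lambda-\theta=cg+2a,\qquad\lambda\theta=gh-a^2.$$
Eliminating $g$ gives
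$$(h+c\lambda)(h-c\theta)=(h+ca)^2=(1-a)^2.$$
Moreover, $Z=\lambda Z_1-\theta Z_2$, where $Z_i=u_i^\top R_\tau u_i$ lies in $[0,1]$ and has mean $1/\nu$. Lemmas A.1 and A.2 now give
$$\mathbb E\big[(1-Z)^r\big]\le1-\frac{F(\lambda)+1-(1+\theta)^r}{\nu}\le1-\frac{2ra}{\nu}.$$
This proves (4.1).

For (4.2), note that $\|\Pi_\tau e\|^2/g$ lies in $[0,1]$ and has mean $1/\nu$. Lemma A.1, with $\lambda=g/a$ and $\theta=0$, gives
$$\mathbb E\|Q_\tau e\|^{2r}\le a^r\big(1-F(g/a)/\nu\big).$$
Since $g/a\ge a/h$, inequality (2.1) gives $F(g/a)\ge ra/(h+(r-1)a)\ge ra$. $\square$

The next lemma returns to the Euclidean norm without paying the condition number of the potential.

**Lemma 4.2.** *Let $r\ge1$ and $0<\gamma\le1/2$. Let $U$ be a positive definite quadratic form such that, for all $e\ne0$, we have $U(e)\le\|e\|^2$ and*
$$\mathbb E\big[U(Q_\tau e)^r\big]\le(1-\gamma)U(e)^r,\qquad \mathbb E\|Q_\tau e\|^{2r}\le\|e\|^{2r}\Big(1-\frac{\gamma\|e\|^2}{2U(e)}\Big).$$
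*Then $\mathbb E\|e^{(k)}\|^{2r}\le2^r(1-\gamma)^k\|e^{(0)}\|^{2r}$ for all $k\ge0$.*

*Proof.* Assume $\|e^{(0)}\|=1$, and put $a_k=\|e^{(k)}\|^2$ and $U_k=U(e^{(k)})$. Then $\mathbb EU_k^r\le(1-\gamma)^k$. With the convention $0/0=0$, Hölder's inequality gives
$$(\mathbb Ea_k^r)^{1+1/r}\le\mathbb E\big(a_k^{r+1}/U_k\big)\,(\mathbb EU_k^r)^{1/r}.$$
Hence $z_k=2^{-r}(1-\gamma)^{-k}\,\mathbb Ea_k^r$ satisfies
$$(1-\gamma)z_{k+1}\le z_k-\gamma z_k^{1+1/r}.$$
The function $z-\gamma z^{1+1/r}$ is nondecreasing on $[0,1]$, because $\gamma(1+1/r)\le1$. Its value at $1$ is $1-\gamma$. Since $z_0\le1$, induction gives $z_k\le1$. $\square$

The third lemma combines the tensor lifting of [1, 2] with an operator form of the classical second-moment method.

**Lemma 4.3.** *Let $0\preceq H_\tau\preceq\Pi_\tau$. Suppose that $G=\mathbb EH_\tau\succeq\sigma I$ with $\sigma>0$, and that $\mathbb E(H_\tau G^{-1}H_\tau)\preceq\omega G$. Then, for every integer $s\ge1$,*
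$$\big\|\mathbb E(Q_\tau^{\otimes s})\big\|\le1-\frac{s\sigma}{1+(s-1)\sigma\omega}.$$

*Proof.* Put $C_\tau=G^{-1/2}H_\tau G^{-1/2}$. We have $\mathbb E(C_\tau^2)\preceq\omega I$ and $2C_\tau\otimes C_\tau\preceq C_\tau^2\otimes I+I\otimes C_\tau^2$. Therefore
$$\mathbb E(H_\tau\otimes H_\tau)\preceq\omega\,G\otimes G.$$

Write $X^{[l]}$ for $X$ acting on the $l$th factor of $\mathcal H^{\otimes s}$. Put $Y_\tau=\sum_lH_\tau^{[l]}$ and $B=\mathbb EY_\tau\succeq s\sigma I$. Since $H_\tau^2\preceq H_\tau$ and the $G^{[l]}$ commute,
$$\mathbb E(Y_\tau^2)\preceq B+\omega\sum_{l\ne l'}G^{[l]}G^{[l']}\preceq B+\frac{s-1}{s}\,\omega B^2.$$

The matrix $O_\tau=I-Q_\tau^{\otimes s}$ is an orthogonal projector. From $Q_\tau H_\tau=0$ we get $O_\tau Y_\tau=Y_\tau$. For a unit vector $z\in\mathcal H^{\otimes s}$, the Cauchy–Schwarz inequality gives
$$1=\Big(\mathbb E\big[(O_\tau z)^\top Y_\tau B^{-1}z\big]\Big)^2\le\mathbb E\|O_\tau z\|^2\;\mathbb E\|Y_\tau B^{-1}z\|^2\le z^\top(\mathbb EO_\tau)z\,\Big(\frac1{s\sigma}+\frac{s-1}{s}\omega\Big).$$
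The claim follows because $\mathbb E(Q_\tau^{\otimes s})=I-\mathbb EO_\tau$ is positive semidefinite. $\square$

**Lemma 4.4.** *Suppose that every $\mathcal W_\tau$ is nonzero, and put $\bar\xi=\mathbb E\xi_\tau$. Then*
$$\bar\xi\le\mu(1+\Lambda-\mu). \tag{4.3}$$
*If $A$ has full row rank and $\tau$ is uniform on a paving with $L\ge2$ blocks, then also*
$$\mu+\Lambda+(L-2)\bar\xi\le1\le\mu+(L-1)\Lambda. \tag{4.4}$$

*Proof.* Let $u$ be a unit eigenvector of $M$ for $\mu$. By (3.2), $A^\top D^2A\preceq\Lambda I-(\Lambda-\mu)uu^\top$. Test this on $Q_\tau u$, or on any nonzero vector of $\mathcal W_\tau$ if $Q_\tau u=0$. This gives
$$\xi_\tau\le\mu+(\Lambda-\mu)\|\Pi_\tau u\|^2.$$
Taking expectations proves (4.3).

For (4.4), let $\Phi=[\Phi_1,\dots,\Phi_L]$, where the columns of $\Phi_t$ form an orthonormal basis of the row space of block $t$. This is an invertible $d\times d$ matrix, and $M=\Phi\Phi^\top/L$. The matrix $\Gamma=\Phi^\top\Phi/L$ has the same spectrum as $M$, and its diagonal blocks are $I/L$.

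Number the blocks so that $\xi_1\ge\bar\xi$. If $z=(0,z_2,\dots,z_L)$, then $v=\Phi^{-\top}z$ lies in $\mathcal W_1$. Hence
$$\|z\|^2=Lv^\top Mv\ge L\bar\xi\|v\|^2,\qquad\|z\|^2=v^\top\Phi z\le\|v\|\,\|\Phi z\|.$$
Thus $z^\top\Gamma z\ge\bar\xi\|z\|^2$ whenever the first block of $z$ vanishes.

Now take an eigenvector $w=(w_1,\dots,w_L)$ of $\Gamma$. Choose unit vectors $y_t$ with $w_t\in\operatorname{span}(y_t)$, and put $Y=\operatorname{blkdiag}(y_1,\dots,y_L)$. The $L\times L$ matrix $Y^\top\Gamma Y$ has trace $1$. Its eigenvalues lie in $[\mu,\Lambda]$ and include the eigenvalue of $w$. By the Courant–Fischer theorem, at least $L-1$ of them are at least $\bar\xi$. Choosing $w$ for $\Lambda$ and then for $\mu$ proves the two inequalities. $\square$

## 5 Main Theorems

Theorem 5.1 is the principal result, and Corollary 5.1 converts it into an iteration count. Theorem 5.2 replaces $\nu$ by marginal or averaged data. Theorem 5.3 gives two-sided bounds for each instance, and Theorem 5.4 treats the covariance condition.

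**Theorem 5.1.** *Let (1.1) be consistent, let $\tau\sim\mathbf P$ be any batch-sampling, and let $x^{(0)}\in\operatorname{range}(A^\top)$. For every real $r\ge1$ and every $k\ge0$, the RBSK iterates satisfy*
$$\mathbb E\|x^{(k)}-x_\star\|^{2r}\le2^r(1-\gamma_r)^k\|x^{(0)}-x_\star\|^{2r},\qquad\gamma_r=\frac{2r\mu}{1+(2r-1)\mu\nu}. \tag{5.1}$$

*Proof.* If $\mu\nu>1$, then $\gamma_r<\mu$. In this case the claim follows from
$$\mathbb E\|Q_\tau e\|^{2r}\le\|e\|^{2r-2}\,\mathbb E\|Q_\tau e\|^2\le(1-\mu)\|e\|^{2r}.$$

If $\mu\nu\le1$, then $\gamma_r\le1/\nu\le1/2$. The form $V$ of Lemma 4.1 satisfies
$$V(e)\le\Big(2r-1+\frac1{\mu\nu}\Big)\|e\|^2=\frac{2r}{\nu\gamma_r}\|e\|^2.$$
Put $U=\nu\gamma_rV/(2r)$, so that $U(e)\le\|e\|^2$. Inequalities (4.1) and (4.2) give the other two hypotheses of Lemma 4.2 with $\gamma=\gamma_r$. $\square$

**Remark 5.1.** We have $\mathbb Ee^{(k)}=(I-M)^ke^{(0)}$. If $e^{(0)}$ is a unit eigenvector for $\mu$, Jensen's inequality gives
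$$\mathbb E\|e^{(k)}\|^{2r}\ge(1-\mu)^{2rk}. \tag{5.2}$$
So no valid rate exceeds $2r\mu$. For every system, $\gamma_r$ is therefore within a factor $1+(2r-1)\mu\nu$ of the exact rate.

**Remark 5.2.** By (4.3), $\gamma_1>\mathbb E\xi_\tau\ge\xi$ for every $S$ whenever $(1+\mu\nu)(1+\Lambda-\mu)<2$. The ratio $\gamma_1/\mathbb E\xi_\tau$ is at least $2-o(1)$ as $\mu\nu$ and $\Lambda$ tend to zero.

For higher moments, a one-step estimate $\mathbb E\|Q_\tau e\|^{2r}\le\varrho\|e\|^{2r}$ valid for all $e$ must have $\varrho\ge(1-\mu)^r\ge1-r\mu$. This applies to the factor in [2, Theorem 2.1]. The factor $1-\gamma_r$ is smaller whenever $(2r-1)\mu\nu<1$. Outside these ranges (5.1) need not be the better bound, but (5.5) below is never worse than either earlier unconditional bound.

**Corollary 5.1.** *For all $\varepsilon,\delta\in(0,1)$,*
$$K(\varepsilon,\delta)\le\left\lceil\left(\sqrt{\frac{\mu^{-1}+\nu}{2}\log\frac2\varepsilon}+\sqrt{\nu\log\frac1\delta}\right)^2\right\rceil. \tag{5.3}$$

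*Proof.* Put $\ell=\log(2/\varepsilon)$, $\ell'=\log(1/\delta)$ and $T=(\mu^{-1}+\nu)/2$. By (5.1) and Markov's inequality, the failure probability is at most $\exp(r\ell-k\gamma_r)$. It therefore suffices that $k$ be at least
$$\frac{r\ell+\ell'}{\gamma_r}=\big(T+(r-1)\nu\big)\Big(\ell+\frac{\ell'}r\Big)\le T\ell+\nu\ell'+(r-1)\nu\ell+\frac{T\ell'}r.$$
For $r=\lceil\sqrt{T\ell'/(\nu\ell)}\,\rceil$, each of the last two terms is at most $\sqrt{T\nu\ell\ell'}$. $\square$

**Remark 5.3.** Both leading constants in (5.3) are sharp. At $k=K(\varepsilon,\delta)$, the relative mean squared error is at most $\varepsilon+\delta$, which we compare with (5.2). Suppose also that $A$ has full row rank and that row $j$ is drawn with probability $p<1$. An error orthogonal to all other rows stays fixed until row $j$ is drawn. These two observations give
$$K(\varepsilon,\delta)\ge\max\left\{\frac{\log(1/(\varepsilon+\delta))}{-2\log(1-\mu)},\ \frac{\log(1/\delta)}{-\log(1-p)}\right\}. \tag{5.4}$$
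For a paving, take $p$ to be the smallest block probability, so that $\nu\le1/p$. Let $\delta\le\varepsilon$, and let $\varepsilon$, $p$ and $\mu/p$ tend to zero. Then (5.3) is within a factor $4+o(1)$ of $K$. It is within a factor $1+o(1)$ if either of its two terms dominates.

When there are many batches, one exceptional batch can make $\nu$ large. For this situation, define
$$\pi=\max\{t:\ t\Delta_\tau\preceq D^2\text{ for all }\tau\},\qquad\bar\nu=\big\|M^{-1/2}\,\mathbb E(\Pi_\tau M^{-1}\Pi_\tau)\,M^{-1/2}\big\|.$$
Comparing diagonal entries shows that $\pi\ge\min\{p_{ij}:p_{ij}>0\}$. For a uniformly random $q$-tuple of distinct rows, $\beta_{ij}$ does not depend on $i$, and $\pi=q/m$. The number $\bar\nu\le\min\{\nu,1/\mu\}$ is the acceleration parameter of [5].

**Theorem 5.2.** *Under the conditions of Theorem 5.1, let $(\sigma,\omega)$ be either $(\eta,1/\pi)$, for any $S$, or $(\mu,\bar\nu)$. For every integer $r\ge1$,*
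$$\mathbb E\|e^{(k)}\|^{2r}\le d^{r/2}\Big(1-\frac{2r\sigma}{1+(2r-1)\sigma\omega}\Big)^k\|e^{(0)}\|^{2r}.$$
*Moreover, (5.3) holds with $\mu$, $\nu$, $2/\varepsilon$ replaced by $\sigma$, $\omega$, $\sqrt d/\varepsilon$.*

*Proof.* For the first pair, take $H_\tau=A^\top\Delta_\tau A$ and $G=A^\top D^2A$. By (3.2), $H_\tau\preceq\Pi_\tau$. From $H_\tau\preceq G/\pi$ we get $H_\tau G^{-1}H_\tau\preceq H_\tau/\pi$. For the second pair, take $H_\tau=\Pi_\tau$. Lemma 4.3 applies in both cases.

Let $\iota=\sum_iu_i\otimes u_i$ for an orthonormal basis $(u_i)$ of $\mathcal H$, so that $\|\iota\|=\sqrt d$. Independence gives
$$\mathbb E\|e^{(k)}\|^{2r}=(\iota^{\otimes r})^\top\big[\mathbb E(Q_\tau^{\otimes2r})\big]^k(e^{(0)})^{\otimes2r}.$$
Apply Lemma 4.3 with $s=2r$. The proof of Corollary 5.1 uses only integer $r$, so it gives the last assertion. $\square$

For $r=1$ and $\eta\ll\pi$, this nearly doubles the rate $\eta$ in (3.3), using the same matrix $D$.

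The preceding bounds summarize the sampling by two numbers. To describe every instance, we use a one-step profile. For $r>0$, put
$$\rho(r)=\max_{v\in\mathcal H,\ \|v\|=1}\mathbb E\|Q_\tau v\|^{2r}.$$
Let $\widehat\rho(r)\le\rho(r)$ be the same maximum over unit vectors in $\bigcup_{\tau'}\mathcal W_{\tau'}$. Since $0<\mu<1$, we have $0<\rho(r)<1$.

**Theorem 5.3.** *Under the conditions of Theorem 5.1, for every $r>0$ and $k\ge0$,*
$$\rho(\lceil2r\rceil)^{k+1}\le\max_{\|e^{(0)}\|=1}\mathbb E\|e^{(k+1)}\|^{2r}\le\widehat\rho(r)^k\rho(r). \tag{5.5}$$
*For $\varepsilon,\delta\in(0,1)$ and $r=\log\delta/\log\varepsilon$,*
$$\frac{\log(1/(2\delta))}{(2+1/r)\log(1/\rho(r))}\le K(\varepsilon,\delta)\le\left\lceil\frac{2\log(1/\delta)}{\log(1/\rho(r))}\right\rceil. \tag{5.6}$$
*If $\delta\le\min\{\varepsilon,1/4\}$, the two sides of (5.6) differ by a factor of at most $12$, apart from rounding.*

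*Proof.* For $k\ge1$ we have $e^{(k)}\in\mathcal W_{\tau^{(k-1)}}$, as observed in [13]. Conditioning on the past gives the upper bound in (5.5).

For the lower bound, put $s=\lceil2r\rceil$ and start from a unit vector $v$ attaining $\rho(s)$. The matrix $\mathcal T=\mathbb E(Q_\tau^{\otimes s})$ is positive semidefinite, and $(v^{\otimes s})^\top\mathcal Tv^{\otimes s}=\rho(s)$. Since $\|e^{(k)}\|\le1$, for every $k$ we have
$$\mathbb E\|e^{(k)}\|^{2r}\ge\mathbb E\big[(v^\top e^{(k)})^s\big]=(v^{\otimes s})^\top\mathcal T^kv^{\otimes s}\ge\rho(s)^k.$$
The last step is Jensen's inequality in an eigenbasis of $\mathcal T$.

Now let $\varepsilon^r=\delta$. Markov's inequality bounds the failure probability by $\rho(r)^k/\delta$, which gives the upper bound in (5.6). Jensen's inequality also gives $\rho(s)\ge\rho(r)^{s/r}\ge\rho(r)^{2+1/r}$. With $e^{(0)}=v$ and $K=K(\varepsilon,\delta)$, we obtain
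$$\rho(r)^{(2+1/r)K}\le\mathbb E\|e^{(K)}\|^{2r}\le\varepsilon^r+\delta=2\delta.$$
This is the lower bound in (5.6). The last assertion follows from $r\ge1$ and $\log(1/(2\delta))\ge\frac12\log(1/\delta)$. $\square$

**Remark 5.4.** By (3.2), $\rho(1)\le1-\eta$ and $\widehat\rho(1)\le1-\xi$ for every $S$. Hence (5.5) implies (3.3). For integer $r$, testing on $v^{\otimes r}$ gives $\rho(r)\le\|\mathbb E(Q_\tau^{\otimes r})\|$. So (5.5) also implies the upper bound of [2, Theorem 2.1] for RBSK.

**Theorem 5.4.** *Let $A$ have full row rank, and let $\tau$ be uniform on a paving with $L\ge2$ blocks. For every $S$ and every $k\ge0$,*
$$\mathbb E\|e^{(k)}\|^2\le2\,(1-\mathbb E\xi_\tau)^k\|e^{(0)}\|^2.$$

*Proof.* Put $\bar\xi=\mathbb E\xi_\tau$. By (4.4), $\mu+\Lambda\le1$. Then (4.3) gives
$$\bar\xi\le\frac{2\mu\Lambda}{\mu+\Lambda}\le\min\{2\mu,\Lambda,1/2\}.$$
Put $\Psi=(\bar\xi-\mu)(\bar\xi-\Lambda)+\mu\Lambda(1-L\bar\xi)$. By (4.3) and the left side of (4.4),
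$$\Psi\ge-\mu(\Lambda-\mu)(\Lambda-\bar\xi)+\mu\Lambda(\mu+\Lambda-2\bar\xi)=\mu\big(2\mu\Lambda-\bar\xi(\mu+\Lambda)\big)\ge0.$$

Let $\alpha=L-\bar\xi/(\mu\Lambda)$. This is nonnegative by (4.3) and the right side of (4.4). Put $X=\alpha I+M^{-1}$. Since $\nu\le L$, (3.1) gives $X-\mathbb E(Q_\tau XQ_\tau)\succeq(\alpha-L)M+2I$. Therefore
$$(1-\bar\xi)X-\mathbb E(Q_\tau XQ_\tau)\succeq(2-\alpha\bar\xi)I-\bar\xi\Big(\frac M{\mu\Lambda}+M^{-1}\Big)\succeq\frac{\Psi}{\mu\Lambda}I\succeq0.$$
Here we used $t/(\mu\Lambda)+1/t\le1/\mu+1/\Lambda$ for $t\in[\mu,\Lambda]$.

The form $U(e)=e^\top Xe/(\alpha+1/\mu)$ satisfies $\mu e^\top M^{-1}e\le U(e)\le\|e\|^2$. Hence
$$\|e\|^2-\mathbb E\|Q_\tau e\|^2=e^\top Me\ge\frac{\|e\|^4}{e^\top M^{-1}e}\ge\frac{\bar\xi\|e\|^4}{2U(e)}.$$
Lemma 4.2, with $r=1$ and $\gamma=\bar\xi$, completes the proof. $\square$

## 6 Examples

The comparisons in this section are analytical; we report no simulations.

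**Example 6.1 (optimality for every moment).** Fix $\nu\ge2$ and $\mu>0$ with $\kappa=\mu\nu<1$. Take unit rows $a_1,a_2,a_3\in\mathbb R^3$ with $a_1^\top a_2=1-\kappa$ and $a_3\perp a_1,a_2$. Draw the batches $(1,3)$, $(2,3)$, $(3,3)$ with probabilities $1/\nu$, $1/\nu$, $1-2/\nu$. The eigenvalues of $M$ are $\kappa/\nu$, $(2-\kappa)/\nu$ and $1$. Also $a_i^\top M^{-1}a_i=\nu$ for $i=1,2$. Thus the parameters of this instance are exactly $\mu$ and $\nu$.

Start from a unit error orthogonal to $a_1$ and $a_3$. At each step, its norm is multiplied by $1-\kappa$ with probability $1/\nu$ and is otherwise unchanged. Hence
$$\mathbb E\|e^{(k)}\|^{2r}=(1-\gamma)^k,\qquad\nu\gamma=1-(1-\kappa)^{2r}.$$
Put $t=2r\kappa/(1-\kappa)$. Then $\nu\gamma_r=t/(1+t)$ and $\nu\gamma\le1-\exp(-t)$.

The function $(1-\exp(-t))(1+1/t)$ tends to $1$ at $0$ and at $\infty$. At a critical point, $\exp(t)=1+t+t^2$, and its value is $1+t/(1+t+t^2)\le4/3$. So $\gamma\le\frac43\gamma_r$. No rate depending only on $\mu$, $\nu$ and $r$ can exceed $\frac43\gamma_r$, whatever prefactor is allowed.

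**Example 6.2 (iteration counts).** Let $A$ be square and nonsingular, with unit rows and $\sigma_{\min}^2(A)=10^{-4}$. Sample single rows uniformly, so that $\mu=10^{-4}/m$ and $\nu=m$. For $\varepsilon=10^{-4}$ and $\delta=10^{-12}$, the counts are approximately as follows.

| Estimate | Iterations |
|---|---|
| Factor $1-\mu$ with Markov's inequality | $3.7\times10^5\,m$ |
| Upper bound (5.3) | $5.2\times10^4\,m$ |
| Lower bound (5.4), valid for every such $A$ | $4.6\times10^4\,m$ |

**Example 6.3 (need for the restrictions).** Let $A=I_2$, and draw its rows with probabilities $p$ and $1-p$.

If $p<1/2$, then $\mathbb E\xi_\tau=2p(1-p)>p$. However, $e^{(0)}=(1,0)^\top$ gives $\mathbb E\|e^{(k)}\|^2=(1-p)^k$. So Theorem 5.4 does not extend to all nonuniform samplings, with any prefactor.

If $p=1/2$, the error vanishes once both rows have been drawn, so $K(\varepsilon,\delta)\le2+\log_2(1/\delta)$. Since $\rho(r)\ge2^{-r}$, the upper bound in (5.6) is at least $2\log_2(1/\varepsilon)$. It therefore cannot match $K$ when $\delta$ is fixed and $\varepsilon\to0$.

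## 7 Conclusions

We have extended the mean-square theorem of [13] to all higher moments, with an explicit dimension-free rate that is optimal up to a factor $4/3$ when $\mu\nu<1$. For pavings, the coefficient of $\log(1/\delta)$ in the resulting iteration count does not depend on the conditioning of $A$. For any static sampling and $\delta\le\min\{\varepsilon,1/4\}$, the profile $\rho$ determines that count up to an absolute constant.

We have not determined the exact worst-case rate for intermediate values of $r\mu\nu$. We also leave open whether the factor $d^{r/2}$ in Theorem 5.2 is needed.

## Appendix A. Other Lemmas

**Lemma A.1.** *Let $r\ge1$, $\lambda>0$ and $\theta\ge0$. Let $Z_1,Z_2$ take values in $[0,1]$ and have mean $1/\nu$. If $Z=\lambda Z_1-\theta Z_2\le1$, then*
$$\mathbb E\big[(1-Z)^r\big]\le1-\frac{F(\lambda)+1-(1+\theta)^r}{\nu}.$$

*Proof.* Put $c_+=F(\lambda)/\lambda\le r$ and $c_-=((1+\theta)^r-1)/\theta\ge r$, with $c_-=r$ if $\theta=0$. Let $Z_-=\max\{-Z,0\}\le\theta Z_2$. Bounding the convex function $(1-z)^r$ by its chords on $[-\theta,0]$ and $[0,\min\{\lambda,1\}]$ gives
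$$(1-Z)^r\le1-c_+Z+(c_--c_+)Z_-\le1-c_+\lambda Z_1+c_-\theta Z_2.$$
Take expectations. $\square$

**Lemma A.2.** *Let $r>1$, $c=2r-2$, $a>0$ and $h=1-(c+1)a>0$. If $\lambda>0$ and $\theta\ge0$ satisfy $(h+c\lambda)(h-c\theta)=(1-a)^2$, then*
$$F(\lambda)+1-(1+\theta)^r\ge2ra.$$

*Proof.* Put $w=(h+c\lambda)/(1-a)$. Since $h+c=(c+1)(1-a)$,
$$1-\lambda=(1-a)\frac{c+1-w}{c},\qquad1+\theta=(1-a)\frac{c+1-1/w}{c}. \tag{A.1}$$
The admissible pairs $(a,w)$ are those with $0<a<1/(c+1)$ and $w\ge w_0(a):=(1-a)/h$. On this interval, $w_0$ increases continuously from $1$ to $\infty$, and $1-ra>0$. We must show that
$$\Omega(a,w):=1-F(\lambda)+(1+\theta)^r\le2(1-ra).$$

*Case 1: $w=w_0(a)$.* Here $\theta=0$ and $1-\lambda=w_0(a)(1-2ra)$. The claim becomes $1-F(\lambda)\le1-2ra$. If $2ra\ge1$, then $\lambda\ge1$, and the claim follows from $w_0(a)\ge1$. If $2ra<1$, it is equivalent to
$$\varphi(a):=r\log h-r\log(1-a)-(r-1)\log(1-2ra)\ge0.$$
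We have $\varphi(0)=0$ and
$$\frac{\varphi'(a)}r=\frac1{1-a}+\frac c{1-2ra}-\frac{c+1}h.$$
This is nonnegative by convexity of $1/t$, because $(1-a)+c(1-2ra)=(c+1)h$.

*Case 2: $w_0(a)\le w\le c+1$.* Here $\lambda\le1$. By (A.1), $\Omega(a,w)$ equals $(1-a)^r$ times a positive function of $w$. The ratio $(1-a)^r/(1-ra)$ increases with $a$, and hence so does $\Omega(a,w)/(1-ra)$. Increase $a$ until $w_0(a)=w$, and apply Case 1.

*Case 3: $w\ge\max\{w_0(a),c+1\}$.* Here $F(\lambda)=\lambda$, so
$$\frac{\partial\Omega}{\partial w}=\frac{1-a}c\Big(\frac{r(1+\theta)^{r-1}}{w^2}-1\Big).$$
We have $r\le c+1\le w$, and (A.1) gives
$$(1+\theta)^{r-1}\le\Big(1+\frac{1-1/w}c\Big)^{c/2}\le\exp\Big(\frac{1-1/w}2\Big)\le\sqrt w.$$
Thus $\partial\Omega/\partial w\le0$. Decrease $w$ to $\max\{w_0(a),c+1\}$, and apply Case 1 or Case 2. $\square$

## References

[1] A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, *IEEE GlobalSIP*, 2014.

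[2] T. Anderson, M. Collins, J. Haddock, J. Lok and E. Rebrova, Beyond expectation: concentration inequalities for randomized iterative methods, arXiv:2511.20877.

[3] Z.-Z. Bai and W.-T. Wu, On convergence rate of the randomized Kaczmarz method, *Linear Algebra Appl.* 553 (2018).

[4] A. Entezari and A. Banerjee, preprint on asymptotic rates and relaxation for randomized Gauss–Seidel and Kaczmarz methods, 2025 (cited from memory; not used in the proofs).

[5] R. M. Gower, F. Hanzely, P. Richtárik and S. U. Stich, Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization, *NeurIPS*, 2018.

[6] R. M. Gower, D. Molitor, J. Moorman and D. Needell, On adaptive sketch-and-project for solving linear systems, *SIAM J. Matrix Anal. Appl.* 42 (2021).

[7] R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015).

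[8] Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, *Math. Program.* 152 (2015).

[9] D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.* 441 (2014).

[10] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* 22 (2012).

[11] V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, *Izv. Math.* 61 (1997).

[12] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[13] D.-Y. Xie and X. Yang, Randomized batch-sampling Kaczmarz methods for solving linear systems, arXiv:2511.09872.

[14] D.-Y. Xie and X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.
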